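\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{Closeness Testing Made Geometric:\\ A Hierarchy of Optimal Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Testing whether two unknown distributions are equal takes about $k^{2/3}$ samples on a domain of size $k$, $k^{4/5}$ if they should differ on a union of $k$ intervals, and $k^{6/7}$ for $k$ disjoint rectangles. We show that these exponents begin an infinite sequence. Suppose two distributions on the plane are either equal, or differ by more than $\eps$ on the region below a degree-$d$ piecewise polynomial with $k$ unknown pieces. With $r=d+4$, the sample complexity for error probability $\delta$ is
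\[
\Theta_d\Big(k^{\frac{2r-2}{2r-1}}\,\eps^{-\frac{2r}{2r-1}}\log^{\frac1{2r-1}}(1/\delta)\Big)
\]
whenever this quantity is at most a small constant times $k$. The same holds for convex $k$-gons with $r=5$, giving the exponent $8/9$. For disjoint axis-parallel rectangles in the plane, we determine the dependence on $k,\eps,\delta$ up to logarithmic factors, without the restriction to sublinear sample sizes. For non-convex $k$-gons there is no polynomial saving over learning: even testing uniformity of a density that is piecewise constant on $k$ triangles requires $\Omega(k/(\eps^2\log^{3/2}k))$ samples. Throughout, $\eps$ and $\delta$ are below absolute constants.
\end{abstract}

We are given i.i.d.\ samples from two unknown distributions $p,q$, and a family $\cF$ of subsets of their domain. \emph{Closeness testing for $\cF$} is the task of deciding, with error probability at most $\delta$, whether (i)~$p=q$ or (ii)
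\begin{equation}
\mathrm{d}_{\cF}(p,q):=\sup_{A\in\cF}|p(A)-q(A)|>\eps .
\end{equation}
Nothing else is assumed about $p$ and $q$. Let $n(\cF,\eps,\delta)$ be the least number of samples from each distribution that suffices. We assume throughout that $k\ge3$, $\eps\le1/32$ and $\delta\le1/10$, and we write
\begin{equation}\label{eq:Nr}
L:=\log\frac1\delta,\qquad
N_r:=\Big(\frac{k^{2r-2}L}{\eps^{2r}}\Big)^{\frac1{2r-1}}=\frac k\eps\Big(\frac{L}{k\eps}\Big)^{\frac1{2r-1}} .
\end{equation}
If $\cF$ consists of all subsets of a $k$-element domain, then $\mathrm{d}_\cF$ is the total variation distance. This case was settled in~\cite{CDVV14} for constant $\delta$, and in general by Diakonikolas, Gouleakis, Kane, Peebles, and Price.

\begin{theorem}[\cite{DGKPP21}]\label{thm:dgkpp}
On a domain of size $k$, closeness testing in total variation distance has sample complexity $\Theta\big(N_2+\sqrt{kL}/\eps^2+L/\eps^2\big)$.
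\end{theorem}

Canonne and Sun~\cite{CS22} gave a short explanation of the upper bound. By an identity of Zolotarev, the expectation of each term of the test statistic is the integral of a square, so any part of that integral is a lower bound. McDiarmid's inequality then yields the optimal dependence on $\delta$. They expressed the hope that their technique would have other uses in distribution testing.

On an infinite domain, closeness in total variation cannot be tested. One uses instead a family $\cF$ of sets of geometric complexity $k$; this also gives a total variation tester whenever the set where $p$ exceeds $q$ belongs to $\cF$. For unions of $k$ intervals and constant $\delta$, Diakonikolas, Kane, and Nikishkin~\cite{DKN15} obtained the tight bound $k^{4/5}/\eps^{6/5}+\sqrt k/\eps^2$. For $k$ disjoint axis-parallel boxes in any fixed dimension at least two, and constant $\delta$, Diakonikolas, Kane, and Liu~\cite{DKL24} proved upper and lower bounds of the form $k^{6/7}/\mathrm{poly}(\eps)$, up to logarithms and with different powers of $\eps$.\footnote{For the case where $q$ is known, see~\cite{DKP19} for boxes and~\cite{BDF26} for general families.} These results leave open what lies behind the exponents $2/3$, $4/5$, $6/7$, and whether $o(k)$ samples can suffice when the boundaries are not parallel to the axes.

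\paragraph{Our contribution.} We address both questions by studying four families in the plane.
\begin{itemize}
\item $\cS_{d,k}$: the sets $\{y\le g(x)\}$, where $\R$ can be partitioned into at most $k$ intervals on each of which $g$ is a polynomial of degree at most $d$. We call $g$ a spline; it need not be continuous.
\item $\cC_k$: closed convex polygons with at most $k$ sides.
\item $\cR_k$: unions of at most $k$ disjoint axis-parallel rectangles.
\item $\cP_k$: closed simple polygons with at most $k$ sides.
\end{itemize}
Our main result continues the known exponents to the whole sequence $\frac{2r-2}{2r-1}$.

\begin{theorem}\label{thm:main}
Let $(\cF,r)$ be either $(\cS_{d,k},\,d+4)$ for some $d\ge0$, or $(\cC_k,\,5)$. Then
\[
n(\cF,\eps,\delta)=\Omega_r\big(N_r+\sqrt{kL}/\eps^2+L/\eps^2\big).
\]
Moreover, there is $c_r>0$ such that $n(\cF,\eps,\delta)=\Theta_r(N_r)$ whenever $L\le c_r\,k\eps^{2r}$.
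\end{theorem}

The last condition says that $N_r$ is at most a small constant times $k$. When it fails, the lower bound is $\Omega_r(k)$. The theorem thus covers the entire sublinear regime; we do not determine the complexity beyond it. For convex $k$-gons the answer in this regime is
\[
\Theta\big(k^{8/9}\log^{1/9}(1/\delta)/\eps^{10/9}\big).
\]
To our knowledge, no tester with $o(k)$ samples was known for convex polygons, or for any degree $d\ge1$. The same method closes, in the plane, the polynomial gap in $\eps$ left by~\cite{DKL24}.

\begin{theorem}\label{thm:rect}
We have $n(\cR_k,\eps,\delta)=\tilde\Theta\Big(\frac{k^{6/7}L^{1/7}}{\eps^{8/7}}+\frac{\sqrt{kL}}{\eps^2}+\frac L{\eps^2}\Big)$. The lower bound holds up to a constant factor, and the upper bound up to a factor polylogarithmic in $kL/\eps$.
\end{theorem}

Finally, convexity is essential in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:tri}
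Let $k\ge12$. Consider the densities on $[0,1]^2$ that are constant on each triangle of some triangulation with at most $k$ triangles. Distinguishing, with probability $2/3$, the uniform density from those at total variation distance more than $\eps$ from it requires $\Omega\big(k/(\eps^2\log^{3/2}k)\big)$ samples. The same lower bound holds for $n(\cP_k,\eps,\delta)$.
\end{theorem}

This is tight up to logarithms for constant $\delta$. Indeed, unions of $O(k)$ triangles have VC dimension $O(k\log k)$, so $O(k\log k/\eps^2)$ samples estimate all their probabilities~\cite{DL01}. In contrast, uniformity of a density that is piecewise constant on $k$ axis-parallel rectangles can be tested with $\tilde O(\sqrt k/\eps^2)$ samples~\cite{DKP19}.

\paragraph{Organization.} Section~\ref{sec:outline} describes the ideas, and Section~\ref{sec:prelim} collects the tools. We prove the expectation gap in Section~\ref{sec:gap} and deduce the upper bound of Theorem~\ref{thm:main} in Section~\ref{sec:conclude}. The lower bounds of Theorems~\ref{thm:main} and~\ref{thm:rect} are in Section~\ref{sec:lower}. Section~\ref{sec:rect} completes the proof of Theorem~\ref{thm:rect}, and Section~\ref{sec:tri} proves Theorem~\ref{thm:tri}.

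\section{Outline and intuition}\label{sec:outline}

The integer $r$ is the number of samples that must fall in one piece before they reveal anything. Suppose each of the $k$ pieces has mass and discrepancy about $\eps/k$. With $n$ samples, about $k(\eps n/k)^r$ pieces receive $r$ of them. A statistic with bounded differences fluctuates by $\sqrt{nL}$, and the two quantities balance at $n=N_r$.

To show that $d+4$ samples suffice, we spend $d+1$ of them to interpolate a polynomial and one to choose a vertical cut. These $d+2$ \emph{anchors} $u$ define a set $A(u)$. Two further samples estimate the square of its discrepancy. As in~\cite{CS22}, the expectation is then the integral of a square, and we may keep only a convenient part of it. The integral now runs over anchors instead of frequencies. The key inequality is that a piece of discrepancy $\gamma$ contributes
\[
\int \big(p(A(u))-q(A(u))\big)^2\,d\mu^{d+2}(u)\gtrsim\gamma^{d+4},\qquad \mu=\tfrac12(p+q),
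\]
whatever the distributions. Integrals of this kind go back to the two-sample Cram\'er--von Mises statistic~\cite{Leh51}, and sets spanned by random samples are central to~\cite{DKL24}. It is the sharp power of $\gamma$ that gives the optimal dependence on $\eps$.

To show that $d+3$ samples reveal nothing, we label each sample by the distribution it came from, and hide the labels by three separate devices. A random polynomial hides $d+1$ of them, a random knot hides one more, and a random exchange of $p$ and $q$ hides the last.

For non-convex polygons there is a different obstacle: the tester cannot tell which samples share a piece. We cut the square into thin trapezoids whose directions vary randomly at every scale, and show that two independent such partitions are very rarely aligned.

\section{Technical preliminaries}\label{sec:prelim}

We set $\mu:=(p+q)/2$ and $\Delta:=p-q$, so that $|\Delta(B)|\le2\mu(B)$ for every set $B$. A sample from $\mu$ is obtained by tossing a coin and sampling from $p$ or $q$. The coordinates of a point $u$ are $x(u)$ and $y(u)$. The symbols $\gtrsim$ and $\lesssim$ hide positive constants depending only on $r$.

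\begin{fact}[McDiarmid]\label{fact:mcd}
If $Z$ is a function of $n$ independent variables, and changing any one of them changes $Z$ by at most $b$, then each of $\Pr[Z\ge\E Z+t]$ and $\Pr[Z\le\E Z-t]$ is at most $e^{-2t^2/(nb^2)}$.
\end{fact}

\begin{fact}[Bretagnolle--Huber; see {\cite[Chapter~2]{Tsy09}}]\label{fact:bh}
The two error probabilities of any test between laws $P_0$ and $P_1$ sum to at least $\frac12e^{-\mathrm{KL}(P_1\|P_0)}$.
\end{fact}

\begin{remark}\label{rem:density}
For the upper bounds we may assume that $p$ and $q$ have densities. Suppose $|\Delta(A)|>\eps$ for some $A\in\cF$. We can first arrange that the boundary of $A$ is $\mu$-null. For a spline, move each knot slightly so as to enlarge the interval containing it, and raise $g$ slightly. For a convex polygon, dilate it slightly. For rectangles, shrink them to compact ones and then thicken them slightly. By weak convergence, the discrepancy of $A$ then stays above $\eps$ when independent Gaussian noise $\sigma G$ is added to each sample, for all small $\sigma>0$. Equal distributions remain equal.

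Given its coins, each of our testers depends only on the signs of finitely many polynomials in the sample coordinates. For fixed samples and fixed $G$'s, its answer is therefore constant for all small $\sigma>0$. We return this limiting answer. By dominated convergence, its error probability is at most $\delta$.
\end{remark}

\section{Expectation gap for splines}\label{sec:gap}

We define the statistic in a form that will also serve for rectangles. Fix $n\ge3$, a finite family of disjoint \emph{cells}, and a rule assigning a set $A(u)$ to each $m$-tuple of points $u$. Draw independent batches of $n$ points each: $U_1,\dots,U_m$ from $\mu$, then $X,X'$ from $p$ and $Y,Y'$ from $q$. If every $U_j$ has exactly one point $u_j$ in the cell $C$, let $B:=C\cap A(u)$ and
\begin{equation}\label{eq:Z}
Z_C:=\big(\one[X\text{ meets }B]-\one[Y\text{ meets }B]\big)\big(\one[X'\text{ meets }B]-\one[Y'\text{ meets }B]\big).
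\end{equation}
Otherwise let $Z_C:=0$. Our statistic is $Z:=\sum_CZ_C$. Call a set \emph{light} if its $\mu$-mass is at most $1/n$, and \emph{heavy} otherwise.

\begin{lemma}\label{lem:square}
If $p=q$ then $\E Z=0$. In general,
\[
\E Z\ge\frac{n^{m+2}}{81e^m}\sum_{C\text{ light}}\int_{C^m}\Delta(C\cap A(u))^2\,d\mu^m(u).
\]
\end{lemma}
\begin{proof}
Given the anchors, the two factors in~\eqref{eq:Z} are independent and have the same mean. Hence
\[
\E Z_C=\big(n(1-\mu(C))^{n-1}\big)^m\int_{C^m}\big((1-q(B))^n-(1-p(B))^n\big)^2d\mu^m(u).
\]
This is nonnegative, and it vanishes if $p=q$. If $C$ is light, then $(1-\mu(C))^{n-1}\ge1/e$ and $p(B),q(B)\le2/n$. By the mean value theorem, the difference inside the square has absolute value at least $n(1-2/n)^{n-1}|\Delta(B)|\ge n|\Delta(B)|/9$.
\end{proof}

For splines of degree $d$, we draw one more batch of $n$ points from $\mu$. The vertical lines through them cut the plane into $n+1$ \emph{slabs}, which are our cells. We take $m=d+2$. For $u=(a,v)$, with $a$ a point and $v$ a $(d+1)$-tuple of points, let
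\[
A(a,v):=\{(x,y):x\le x(a),\ y\le g_v(x)\},
\]
where $g_v$ is the polynomial of degree at most $d$ whose graph passes through $v$.

\begin{lemma}\label{lem:gap}
Let $r=d+4$ and $n\ge528/\eps$. If $p,q$ have densities and $\mathrm{d}_{\cS_{d,k}}(p,q)>\eps$, then
\[
\E Z\gtrsim\frac{(n\eps)^r}{(k+n)^{r-1}},
\]
where the expectation includes the choice of the slabs.
\end{lemma}
\begin{proof}
Fix $A^*\in\cS_{d,k}$ with $|\Delta(A^*)|>\eps$. Its knots refine the slabs into at most $k+n$ vertical strips. In each strip $J$, the set $A^*$ is the region below a single polynomial. Put $\gamma_J:=|\Delta(A^*\cap J)|$. We use the following claim, which is proved at the end of the section.

\begin{claim}\label{claim:energy}
If the strip $J$ lies in the slab $C$, then
$\displaystyle\int_{J^{d+2}}\Delta(C\cap A(u))^2\,d\mu^{d+2}(u)\ge\frac{\gamma_J^{\,d+4}}{8(4d+12)^{d+2}}$.
\end{claim}

Let $\Gamma$ be the sum of $\gamma_J$ over the strips that lie in light slabs. The sets $J^{d+2}$ are disjoint. So Lemma~\ref{lem:square}, the claim, and convexity of $t\mapsto t^r$ give
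\[
\E Z\gtrsim n^r\,\E\Big[\sum_{J\text{ in a light slab}}\gamma_J^r\Big]\ge\frac{n^r(\E\Gamma)^r}{(k+n)^{r-1}} .
\]

It remains to bound $\E\Gamma$. Let $\kappa(z)$ be the probability that the point $z$ lies in a light slab. By the triangle inequality, $\E\Gamma\ge|\int_{A^*}\kappa\,d\Delta|$. Parametrize abscissae by their quantiles under $\mu$, so that the $n$ cuts are uniform in $[0,1]$. A point of quantile $s\in(1/n,1-1/n)$ lies in a light slab exactly when there are cuts $s_1<s<s_2$ with $s_2-s_1\le1/n$. The probability $\kappa_0$ of this event does not depend on $s$. It occurs if there is exactly one cut within $1/(2n)$ on each side of $s$, so
\[
\kappa_0\ge\frac{n(n-1)}{4n^2}\Big(1-\frac1n\Big)^{n-2}\ge\frac1{4e}\ge\frac1{11}.
\]
The remaining points have $\mu$-mass $2/n$. Hence $\E\Gamma\ge\kappa_0|\Delta(A^*)|-4/n\ge\eps/11-4/n\ge\eps/12$.
\end{proof}

The proof of the claim is a measure-theoretic form of the counting argument behind the packing lemma of Chazelle and Welzl~\cite{CW89}.

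\begin{proof}[Proof of Claim~\ref{claim:energy}]
Assume $\gamma:=\gamma_J>0$, and let $g_0$ be the polynomial bounding $A^*$ in $J$. Set $\theta:=\gamma/(4d+12)$, and note that $\mu(J)\ge\gamma/2>2\theta$.

We choose points $v_1,\dots,v_{d+1}\in J$ one at a time, as in Newton interpolation. Suppose that $0\le i\le d$, and that $g_i$ has degree at most $d$ and passes through $v_1,\dots,v_i$. Let $w_i(x):=\prod_{j\le i}(x-x(v_j))$, and consider the band
\[
\{(x,y)\in J:\ |y-g_i(x)|\le s\,|w_i(x)|\}.
\]
Since $\mu$ has a density, the mass of this band grows continuously from $0$ to $\mu(J)$ with $s$. Take the least $s$ for which it equals $\theta$. For almost every $v_{i+1}$ in the band, there is a polynomial $g_{i+1}=g_i+s'w_i$ with $|s'|\le s$ that passes through $v_1,\dots,v_{i+1}$. The part of $J$ between $g_i$ and $g_{i+1}$ lies in the band.

By Fubini's theorem, the tuples $v$ so obtained form a set $V\subseteq J^{d+1}$ of measure $\theta^{d+1}$. For each $v\in V$, the part of $J$ between $g_0$ and $g_v=g_{d+1}$ has mass at most $(d+1)\theta$.

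Let $J_-$ and $J_+$ be the leftmost and rightmost substrips of $J$ of mass $\theta$, and write $F(a,v):=\Delta(C\cap A(a,v))$. For $a\in J_-$, $b\in J_+$ and $v\in V$, the difference $F(b,v)-F(a,v)$ is the $\Delta$-measure of $\{x(a)<x\le x(b),\ y\le g_v(x)\}$. This set differs from $A^*\cap J$ by $\mu$-mass at most $(d+3)\theta=\gamma/4$. Therefore $|F(b,v)-F(a,v)|\ge\gamma/2$, and so $F(a,v)^2+F(b,v)^2\ge\gamma^2/8$. Averaging over $a$ and $b$ gives
\[
\int_{J_-\cup J_+}F(a,v)^2\,d\mu(a)\ge\theta\gamma^2/8 .
\]
Integrating over $v\in V$ proves the claim.
\end{proof}

\section{How to conclude: splines and convex polygons}\label{sec:conclude}

The statistic $Z$ is a function of $(m+5)n$ independent points, and each $Z_C$ lies in $[-1,1]$. Moving a point that defines a cut replaces at most three slabs by at most three others. Moving any other point affects at most two terms. In both cases $Z$ changes by at most $6$. By Fact~\ref{fact:mcd}, a deviation from $\E Z$ of
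\[
t:=\sqrt{18(m+5)nL}
\]
in a given direction has probability at most $\delta$. The tester rejects if $Z\ge t$. It is correct when $p=q$, and it is correct in the other case as soon as $\E Z\ge2t$.

Take $n=\lceil CN_r\rceil$ for a large constant $C=C(r)\ge528$; then $n\ge528/\eps$. Since $(N_r/k)^{2r-1}=L/(k\eps^{2r})$, we have $n\le k$ if $c_r$ is small enough in terms of $C$. Lemma~\ref{lem:gap} now gives
\[
\E Z\gtrsim\frac{(n\eps)^r}{k^{r-1}}=\sqrt{nL}\,\Big(\frac n{N_r}\Big)^{r-1/2},
\]
so $\E Z\ge2t$ for $C$ large. This proves the upper bound for $\cS_{d,k}$.

\paragraph{Convex polygons.} Up to a null set, a convex $k$-gon is $A_+\setminus A_-$, where $A_-\subseteq A_+$ are the regions below its lower and upper boundaries. (Extend both boundaries by $0$ outside the polygon's range of abscissae.) Both sets belong to $\cS_{1,k+2}$. If the polygon has discrepancy more than $\eps$, one of them has discrepancy more than $\eps/2$. The tester for $d=1$ therefore applies, with $r=5$.

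\section{The matching lower bound}\label{sec:lower}

\begin{lemma}\label{lem:lower}
Let $(\cF,r)$ be $(\cS_{d,k},d+4)$, $(\cC_k,5)$ or $(\cR_k,4)$. There is $c=c(r)>0$ such that $n(\cF,\eps,\delta)\gtrsim N_r$ whenever $L\le ck\eps$.
\end{lemma}

This implies the lower bounds of Theorems~\ref{thm:main} and~\ref{thm:rect}. Each of the three families shatters $k$ points, so Theorem~\ref{thm:dgkpp} supplies the terms $\sqrt{kL}/\eps^2+L/\eps^2$. And if $L>ck\eps$, then $N_r\lesssim N_1=L/\eps^2$ by~\eqref{eq:Nr}.

The proof masks light informative pieces with heavy uninformative ones, as in~\cite{BFRSW13,CDVV14,DK16}. Hiding geometric information by widely separated scales is an idea from~\cite{DKN15,DKL24}. The gadget below works in every degree and needs no Ramsey theory.

\paragraph{The gadget.} Let $d=r-4$, and let $H$ and $M$ be large integers. A gadget consists of three independent random objects:
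\begin{itemize}
\item nested intervals $[0,1]=I_0\supset I_1\supset\dots\supset I_H$, where $I_\ell$ has length $H^{-\ell}$ and is placed uniformly inside $I_{\ell-1}$;
\item a polynomial $f$ of degree at most $d$, with independent coefficients uniform in $[-M^{H+1},M^{H+1}]$;
\item a uniform sign $\tau$.
\end{itemize}
To draw a labelled point from the gadget, pick a level $\ell\in\{1,\dots,H\}$, a side $s\in\{-1,1\}$ and $G\in[-1,1]$, uniformly and independently. Let $x$ be the left endpoint of $I_\ell$ if $s=-1$, and the right endpoint otherwise. Output
\[
\text{the point }\big(x,\ f(x)+M^\ell G\big)\qquad\text{with label }\tau s\sgn G .
\]

For every gadget, the two labels are equally likely. Let $x^*$ be the midpoint of $I_H$. The points drawn in the set
\begin{equation}\label{eq:witness}
\{(x,y):\ \tau(x-x^*)<0,\ y\le f(x)\}
\end{equation}
have total probability $1/4$, and almost surely have label $+1$. So this set has discrepancy $1/2$ between the two conditional laws given the label.

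Let $Q_t$ be the law of $t$ labelled points drawn from one random gadget. Let $\bar Q_t$ be the same law with the labels replaced by independent uniform signs. The next claim is proved at the end of the section.

\begin{claim}\label{claim:hide}
For every $\eta>0$ there are $H,M$ such that $\tv(Q_t,\bar Q_t)\le\eta$ for all $t\le d+3$.
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $K:=\lfloor k/8\rfloor$, $n:=\lfloor c'N_r\rfloor$ and $\lambda:=16\eps n/K$, where $c'>0$ is a small constant. By~\eqref{eq:Nr}, choosing $c$ small in terms of $c'$ ensures that $\lambda\le1$, and that $n$ and $K$ exceed any desired constant multiple of $L$. Apply Claim~\ref{claim:hide} with $\eta=\lambda^{2r}$.

\emph{Two experiments.} There are $n+K$ slots. Slot $j$ holds an independent gadget, placed above $[3j,3j+1]$ by a fixed invertible affine map specified below. Each slot is independently a \emph{decoy} with probability $\rho:=n/(n+K)$, and a \emph{signal} slot otherwise. A decoy emits $\mathrm{Poi}(1)$ points of its gadget, with independent uniform labels. A signal slot emits $\mathrm{Poi}(\lambda)$ points. These carry their own labels under $P_1$, and independent uniform labels under $P_0$.

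Since $Q_t\le2^t\bar Q_t$, we have $\chi^2(Q_t\|\bar Q_t)\le2^{t+1}\tv(Q_t,\bar Q_t)$. Thus $\lambda^{2t}\chi^2(Q_t\|\bar Q_t)\le2^{t+1}\lambda^{2r}$ for every $t$: use the claim if $t<r$, and $\lambda\le1$ if $t\ge r$. We bound the divergence of each slot by its $\chi^2$-divergence, keeping only the decoy's contribution in the denominator. This gives
\begin{align*}
\mathrm{KL}(P_1\|P_0)&\le(n+K)\sum_{t\ge0}\frac{(1-\rho)^2(e^{-\lambda}\lambda^t/t!)^2}{\rho\,e^{-1}/t!}\,\chi^2(Q_t\|\bar Q_t)\\
&\le2e^3\,\frac{K^2\lambda^{2r}}n=2e^3\,\frac{(16\eps)^{2r}n^{2r-1}}{K^{2r-2}}\le\frac L5
\end{align*}
for $c'$ small enough.

\emph{They are closeness instances.} Condition on the gadgets and on the types of the slots, and let $W$ be the total expected number of points. The points with labels $+1$ and $-1$ are independent samples, of size $\mathrm{Poi}(W/2)$ each, from two distributions $p$ and $q$. Under $P_0$ we have $p=q$.

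Except with probability $O(e^{-\Omega(\min(n,K))})\le\delta/2$, the following all hold: there are between $n/2$ and $2n$ decoys; there are between $K/2$ and $2K$ signal slots; and each label occurs at least $n/8$ times. In that case $W\le2n+2\lambda K\le3n$. Under $P_1$, any set that agrees with~\eqref{eq:witness} on the support of each signal gadget then has discrepancy at least
\[
\frac K2\cdot\frac{\lambda}{2W}\ge\frac{4\eps}3>\eps .
\]
Its shape at the decoys is irrelevant. We check that $\cF$ contains such a set.

For splines and rectangles, place the gadgets by horizontal translation. For $\cS_{d,k}$, use two pieces per signal slot: $f$ where $\tau(x-x^*)<0$, and $f-2M^H$ on the other side. This makes at most $4K\le k$ pieces. For $\cR_k$ we have $d=0$, so one rectangle per signal slot suffices.

For $\cC_k$ we have $d=1$. On the support of a gadget, \eqref{eq:witness} agrees with the region below both of the lines $f(x)$ and $f(x)-4(MH)^H\tau(x-x^*)$. Let $T_j$ be the tangent to the parabola $y=-x^2$ at $x=3j+\frac12$. Place gadget $j$ by the map
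\[
(x,y)\mapsto\big(3j+x,\ T_j(3j+x)+\zeta y\big).
\]
For $i\ne j$ we have $T_j-T_i\ge6$ on $[3i,3i+1]$. All coordinates and coefficients are bounded in terms of $H$ and $M$, and there are finitely many slots. So, for a small enough fixed $\zeta>0$, the two lines of each gadget pass above all the other gadgets. Intersect the lower half-planes of the signal slots with three further half-planes that bound the region. The result is the required convex polygon, with at most $4K+3\le k$ sides.

\emph{Conclusion.} A tester using at most $n/8$ samples would distinguish $P_0$ from $P_1$ with error probabilities summing to at most $3\delta$. By Fact~\ref{fact:bh} this sum is at least $\frac12\delta^{1/5}$, which exceeds $3\delta$ for $\delta\le1/10$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:hide}]
By marginalization it suffices to treat $t=d+3$. The levels are distinct except with probability $t^2/H$. Condition on distinct levels, and number the points so that $\ell_1<\dots<\ell_t$. Almost surely their abscissae are distinct. We modify the experiment twice.

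\emph{First, we remove the noise from the first $d+1$ points.} Condition also on the intervals, the sides, $\tau$ and $G_1,\dots,G_{d+1}$. Let $P$ be the polynomial of degree at most $d$ with $P(x_j)=M^{\ell_j}G_j$ for $j\le d+1$. Its coefficients are $O(M^{\ell_{d+1}})$, with a constant depending only on the abscissae. Put $f':=f+P$, and $G'_j:=G_j-M^{-\ell_j}P(x_j)$ for $j\in\{t-1,t\}$. The ordinates are then
\[
y_j=f'(x_j)\quad(j\le d+1),\qquad y_j=f'(x_j)+M^{\ell_j}G_j'\quad(j=t-1,t).
\]
The vector $(f,G_{t-1},G_t)$ is uniform in a box. The vector $(f',G'_{t-1},G'_t)$ is its translate by an $O(1/M)$ fraction of each side length. Also, $\sgn G'_j=\sgn G_j$ except with probability $O(1/M)$. So, at a cost $O(1/M)$ in total variation, we may set $y_j:=f(x_j)$ for $j\le d+1$, keeping the original definitions of the other two points and of all labels. By dominated convergence, the cost averaged over the conditioning tends to $0$ as $M\to\infty$ with $H$ fixed.

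\emph{Second, we move the last point.} Given $I_1,\dots,I_{\ell_t-1}$, the laws of the two endpoints of $I_{\ell_t}$ are at total variation distance $1/(H-1)$. No other point depends on $I_{\ell_t}$. At this cost we may let $x_t$ be the left endpoint, whatever the side $s_t$.

In the modified experiment, the points do not depend on the $t$ independent uniform signs
\[
\sgn G_1,\ \dots,\ \sgn G_{d+1},\quad \tau,\quad s_t .
\]
Given everything else, the $t$ labels are a bijective function of these signs. They are therefore uniform and independent of the points. So $Q_t$ is within $t^2/H+1/(H-1)+o_{M\to\infty}(1)$ of a law that is unchanged by redrawing the labels, and $\tv(Q_t,\bar Q_t)$ is at most twice this. Choose $H$ large, and then $M$.
\end{proof}

\section{Rectangles, beyond the sublinear regime}\label{sec:rect}

We now prove the upper bound of Theorem~\ref{thm:rect}. Following~\cite{DKL24}, we decompose rectangles along a dyadic grid built from samples. Parts that fill a whole cell are handled by the statistic of~\cite{DGKPP21}, and the others by~\eqref{eq:Z}.

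\begin{lemma}\label{lem:parts}
Fix a finite partition of the plane into cells, and let $p,q$ have densities. With $O(n)$ samples and error probability $\delta$, one can distinguish $p=q$ from each of the following, where $C_0$ is a large absolute constant.
\begin{enumerate}
\item[(a)] Some $k$ or fewer cells satisfy $\sum_C|\Delta(C)|\ge\eps$; here $n\ge C_0(N_2+\sqrt{kL}/\eps^2+L/\eps^2)$.
\item[(b)] Some $k$ or fewer disjoint axis-parallel rectangles, each contained in a light cell, satisfy $\sum_R|\Delta(R)|\ge\eps$; here $n\ge C_0N_4$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) This is the argument of~\cite{DGKPP21,CS22}. The main lemma of~\cite{CS22} states that for $n\ge16$, $a,b\le1/4$, and independent $X,X'\sim\mathrm{Bin}(n,a)$ and $Y,Y'\sim\mathrm{Bin}(n,b)$,
\[
\E\big[|X-Y|+|X'-Y'|-|X-X'|-|Y-Y'|\big]\gtrsim\min\Big(n|a-b|,\ n^2(a-b)^2,\ \frac{n^2(a-b)^2}{\sqrt{n(a+b)}}\Big).
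\]
The expectation is $0$ if $a=b$. Send each sample to one of four copies of its cell at random, so that all probabilities are at most $1/4$, and sum the statistic over all copies. Every term has nonnegative mean, so we may keep only the copies of the distinguished cells. Group these by which term attains the minimum; one group has total discrepancy at least $\eps/3$. By Cauchy--Schwarz, the mean is $\gtrsim\min(n\eps,\ n^2\eps^2/k,\ n^{3/2}\eps^2/\sqrt k)$. This is a large multiple of $\sqrt{nL}$. One sample changes the sum by $O(1)$, so Fact~\ref{fact:mcd} applies.

(b) Use~\eqref{eq:Z} with $m=2$ and $A(u,v):=\{x\le x(u),\ y\le y(v)\}$. Consider one of the rectangles $R\subseteq C$, and put $\gamma:=|\Delta(R)|$ and $F(u,v):=\Delta(C\cap A(u,v))$. Along each side of $R$, take the margin inside $R$ of mass $\theta:=\gamma/16$. Opposite margins are disjoint, since $\mu(R)\ge8\theta$.

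Let $u,u',v,v'$ lie in the left, right, bottom and top margins respectively. The rectangle $(x(u),x(u')]\times(y(v),y(v')]$ lies in $R$ and misses at most $4\theta$ of its mass. Hence
\[
|F(u',v')-F(u,v')-F(u',v)+F(u,v)|\ge\gamma/2,
\]
and the four squares sum to at least $\gamma^2/16$. Averaging gives $\int_{R\times R}F^2\,d\mu^2\ge\theta^2\gamma^2/16=\gamma^4/4096$. The sets $R\times R$ are disjoint, so Lemma~\ref{lem:square} and convexity give $\E Z\gtrsim(n\eps)^4/k^3$. This is again a large multiple of $\sqrt{nL}$, and we conclude by Fact~\ref{fact:mcd}.
\end{proof}

\paragraph{The grid.} Let $n$ be $N_4+\sqrt{kL}/\eps^2+L/\eps^2$ times a sufficiently large polylogarithmic factor in $kL/\eps$. Draw $n':=\lceil2n\log(32/\eps)\rceil$ points from $\mu$. Their coordinates cut each axis into $n'+1$ intervals, and so define vertical and horizontal slabs.

Consider one direction. A point lies in a heavy slab only if a strip of mass $1/(2n)$ on one side of it contains no sample. The expected mass of the heavy slabs is thus at most $2e^{-n'/(2n)}\le\eps/16$. Moving one sample changes the total mass of the light slabs by at most $4/n$. By Fact~\ref{fact:mcd}, the heavy slabs of both directions have total mass at most $\eps/4$, except with probability $2e^{-\Omega(n\eps^2/\log(1/\eps))}\le\delta/2$.

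\paragraph{The tester.} On each axis, a \emph{block of level $a$} is a dyadic group of $2^a$ consecutive intervals (the last group may be shorter). There are $\Lambda=O(\log n')$ levels. For each pair $(a,b)$, products of blocks of levels $a$ and $b$ partition the plane into cells. On this partition we run test (a) of Lemma~\ref{lem:parts} if $a,b\ge1$, and test (b) otherwise, with parameters
\[
16k,\qquad \eps/(2\Lambda^2),\qquad \delta/(2\Lambda^2).
\]
We reject if any test rejects. Our $n$ is large enough for these tests, because $N_2\le\max(N_1,N_4)$ by~\eqref{eq:Nr}. If $p=q$, a union bound shows that we reject with probability at most $\delta/2$.

Suppose instead that a union of at most $k$ disjoint rectangles has discrepancy more than $\eps$. Any interval splits into at most two subintervals of level-$0$ blocks, and at most two whole blocks of each level. Each rectangle therefore splits into at most $16$ parts for each pair $(a,b)$. Discard the parts contained in heavy slabs; they have total discrepancy at most $\eps/2$. For some pair $(a,b)$, the remaining parts satisfy $\sum|\Delta(\cdot)|\ge\eps/(2\Lambda^2)$. If $a,b\ge1$, these parts are whole cells. Otherwise each lies in a cell contained in a light slab. In both cases the corresponding test rejects with probability at least $1-\delta/2$. This completes the proof of Theorem~\ref{thm:rect}.

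\section{Bonus: what about non-convex polygons?}\label{sec:tri}

We prove Theorem~\ref{thm:tri} by the second moment method~\cite{IS03}, applying the random sign perturbation of~\cite{Pan08} to a random partition. Let $K=2^\Lambda$ be the largest power of two with $2K+4\le k$.

\paragraph{The construction.} For $1\le\ell\le\Lambda$ and $0<j<2^\ell$, define the tent $T_{\ell,j}(u):=\max(0,\,2^{-\ell}-|u-j2^{-\ell}|)$. Let
\[
\psi:=\frac1{4\Lambda}\sum_{\ell,j}\omega_{\ell,j}T_{\ell,j},
\]
with independent coefficients $\omega_{\ell,j}$ uniform in $[-1,1]$. At most two tents of each level overlap, so $\psi$ is $\frac12$-Lipschitz; also $\psi(0)=0$.

For $0\le i\le K/2$, consider the line $y=i/K+x\,\psi(i/K)$ over $0\le x\le1$. The vertical gap between consecutive lines lies in $[\frac1{2K},\frac3{2K}]$. Let $S_i$ be the trapezoid between lines $i-1$ and $i$. These trapezoids lie in the unit square and have total area at least $3/8$. The average of its two bounding lines splits $S_i$ into halves of equal area. Let $h_i$ be $+1$ on one half, $-1$ on the other, and $0$ elsewhere. With independent uniform signs $\sigma_i$, our random density is
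\[
p:=1+6\eps\sum_{i=1}^{K/2}\sigma_ih_i .
\]
It is piecewise constant on a triangulation with $2K+2$ triangles, and its distance from uniform is at least $3\eps\cdot\frac38>\eps$. The closure of $\{p>1\}$, together with the rectangle $[-1,0]\times[0,1]$, is a comb-shaped simple polygon with at most $2K+4$ sides. Taking $q$ uniform, we see that both assertions of Theorem~\ref{thm:tri} follow once $n$ samples from this mixture are shown to be indistinguishable from uniform samples.

Primes will denote an independent copy of the construction. Put $a_{ij}:=\int h_ih'_j$.

\begin{lemma}\label{lem:overlap}
If $\theta^2\le K^2/(30000\Lambda^3)$, then $\E\exp\big(\theta^2\sum_{i,j}a_{ij}^2\big)\le10/9$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
Let $\theta:=36n\eps^2$. The hypothesis of the lemma holds if $n\le cK/(\eps^2\Lambda^{3/2})$ for a small constant $c$. The $\chi^2$-divergence of the mixture from the uniform law satisfies
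\[
1+\chi^2=\E\Big[\Big(\int pp'\Big)^n\Big]\le\E\exp(\theta\,\sigma^{\top}a\,\sigma').
\]
Each of the families $(h_i)$ and $(h'_j)$ is orthogonal, with squared norms at most $3/(2K)$. Hence $\theta\|a\|_{\mathrm{op}}\le3\theta/(2K)\le1/2$. Since $\cosh z\le e^{z^2/2}$, replacing $\sigma$ and then $\sigma'$ by standard Gaussian vectors can only increase the expectation. Given $a$, it is therefore at most
\[
\det(I-\theta^2aa^{\top})^{-1/2}\le\exp\Big(\theta^2\sum_{i,j}a_{ij}^2\Big).
\]
So $\chi^2\le1/9$, and the total variation distance between the two laws of the sample is at most $1/6$. No test can then succeed with probability $2/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Let $W_i:=\psi(i/K)-\psi'(i/K)$ and $v_i:=\min(1,1/(K|W_i|))$.

\emph{Crossing trapezoids have small intersection.} Suppose $S_i$ meets $S'_j$, and let $D:=|\psi(i/K)-\psi'(j/K)|$ be the difference between the slopes of their top lines. At any abscissa where the trapezoids meet, these lines are within $3/(2K)$ of each other. Writing $|\cdot|$ for area, it follows that
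\[
|S_i\cap S'_j|\le\frac3{2K}\min\Big(1,\frac3{KD}\Big)\qquad\text{and}\qquad\frac{|i-j|}K\le D+\frac3{2K}.
\]
As $\psi'$ is $\frac12$-Lipschitz, the second inequality gives $K|W_i|\le\frac32KD+\frac34$. If $K|W_i|\ge3/2$, this implies $KD\ge K|W_i|/3$. Otherwise $v_i\ge2/3$. In both cases $\min(1,3/(KD))\le9v_i$. Consequently
\[
\sum_ja_{ij}^2\le|S_i|\max_j|S_i\cap S_j'|\le21v_i/K^2 .
\]

\emph{The slopes rarely agree.} We use a form of local nondeterminism~\cite{Ber73}. Let $0=i_0<i_1<\dots<i_m\le K/2$, and put $g:=(i_m-i_{m-1})/K$. There is a tent that vanishes on $[0,i_{m-1}/K]$ and is at least $g/8$ at $i_m/K$. If $g=1/K$, take the tent of level $\Lambda$ centered at $i_m/K$. Otherwise take the level with $g/4<2^{-\ell}\le g/2$, and the center nearest to $i_m/K$.

Condition on $\psi'$ and on all coefficients of $\psi$ except that of this tent. Then $v_{i_1},\dots,v_{i_{m-1}}$ are fixed, while $W_{i_m}\in[-1,1]$ has density at most $16\Lambda/g$. The conditional mean of $v_{i_m}$ is thus at most
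\[
\frac{16\Lambda}g\int_{-1}^1\min\Big(1,\frac1{K|w|}\Big)dw=\frac{32\Lambda(1+\log K)}{gK}\le\frac{64\Lambda^2}{i_m-i_{m-1}} .
\]
By induction on $m$, and since $\sum_{s=1}^{K/2}1/s\le\Lambda$,
\[
\sum_{i_1<\dots<i_m}\E[v_{i_1}\cdots v_{i_m}]\le(64\Lambda^3)^m .
\]
Finally let $\beta:=21\theta^2/K^2$, so that $128\beta\Lambda^3\le1/10$. Using $e^{\beta v}\le1+2\beta v$ for $v\in[0,1]$, we obtain
\[
\E\exp\Big(\theta^2\sum_{i,j}a_{ij}^2\Big)\le\E\prod_i(1+2\beta v_i)\le\sum_{m\ge0}(128\beta\Lambda^3)^m\le\frac{10}9 .\qedhere
\]
\end{proof}

\end{document}
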